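# Equal-Sum Partitions with Prescribed Part Sizes via a Tight Averaging Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When can $\{1,\dots,n\}$ be split into $k$ sets of prescribed sizes and equal sums? This is the same as asking which complete multipartite graphs are distance magic. Anholcer, Cichacz and Peterin conjectured that divisibility and one family of averaging inequalities suffice. The conjecture holds for $k\le4$, but it has counterexamples that use sets of size two. We prove it for every $k$ when all sets have at least 34 elements. Consequently it holds whenever $n\ge66k$, and each $k$ has only finitely many counterexamples. More generally, we determine all vectors of sums that sets of such sizes can have. Our starting point is the tight averaging bound behind the top-$k$ robustness certificate of Jia, Cao, Wang and Gong. We show that its integer analogue is attained exactly, by a partition that can be found in polynomial time.

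## 1 Introduction

A graph on $n$ vertices is *distance magic* if its vertices can be labeled bijectively with $1,\dots,n$ so that the neighbors of every vertex have the same label sum. For a complete multipartite graph, this means that all parts have the same sum. Miller et al. (2003) characterized the cases of two and three parts.

Anholcer et al. (2016) proposed a general answer for parts of size at least two. Besides divisibility, they required the *slack condition*: for each $t$, the $t$ smallest parts must reach their joint target when they receive the largest labels. Kotlar (2016) proved this conjecture for four parts. Ebrahem et al. (2024) refuted it in general, using parts of size two. This leaves the question of whether the failure is confined to small parts, or recurs at every part size once $k$ is large.

The same inequalities appear in certified robustness. Jia et al. (2020) consider $k$ disjoint regions with prescribed masses under one Gaussian measure, and ask how large their smallest mass under a second Gaussian can be. They merge the $t$ lightest regions, bound the mass of the union by that of an extremal set, divide by $t$, and minimize over $t$. They prove this bound tight by induction, sliding a window until the intermediate value theorem gives it the required mass. If the two measures are replaced by cardinality and sum, their bound becomes the slack condition.

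Our main result is that the bound stays tight over the integers once the parts exceed an absolute constant. Two obstacles arise. First, a window of integers can jump past its target when it crosses numbers that are already used. We therefore slide a unit defect through the whole arrangement. Second, the inequalities may hold with little or no room, so rounding errors cannot be absorbed. We show that only prefixes of one sorted order can be nearly tight, and we treat those prefixes locally.

The paper makes three contributions:

- **Theory.** For parts of size at least 34, we characterize the attainable vectors of sums and prove the conjecture.
- **Algorithm.** We decide attainability with $O(k\log k)$ arithmetic operations and construct a partition in time polynomial in $n$.
- **Application.** We characterize the distance magic complete $k$-partite graphs with at least $66k$ vertices.

We do not determine the best constant. It lies between 3 and 34.

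## 2 A Tight Bound for Prescribed Part Sizes

Let $p_1,\dots,p_k$ be positive integers with sum $n$, and let $P_t=p_1+\dots+p_t$. A *$p$-partition* is a partition $(A_1,\dots,A_k)$ of $[n]=\{1,\dots,n\}$ with $|A_i|=p_i$. We write $\Sigma A$ for the sum of the elements of $A$, and $v(S)=\sum_{i\in S}v_i$ for a vector $v$. The sums of the $m$ smallest and the $m$ largest elements of $[n]$ are
$$T(m)=m(m+1)/2,\qquad B(m)=T(n)-T(n-m).$$
An integer vector $s$ is *admissible* if
$$s(S)\ge T(p(S))\quad\text{for all }S\subseteq[k],\qquad s([k])=T(n).\tag{1}$$

**Theorem 1 (Averaging Bound).** *Let $p_1\le\dots\le p_k$. For every $p$-partition, the vector $(\Sigma A_i)_i$ is admissible, and*
$$\min_i\Sigma A_i\le V:=\min_{1\le t\le k}\left\lfloor\frac{B(P_t)}{t}\right\rfloor.\tag{2}$$

*Proof.* The short argument is in Appendix A. ∎

**Theorem 2 (Tightness of the Averaging Bound).** *Let $34\le p_1\le\dots\le p_k$.*

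*(a) For every admissible $s$, some $p$-partition has $\Sigma A_i=s_i$ for all $i$.*

*(b) Some $p$-partition attains equality in (2).*

*Proof sketch.* Sort the parts by target mean. At each prefix where (1) is nearly tight, share ten numbers between the two neighboring parts and split the problem there. In each remaining interval, decide how many numbers each part takes from each residue class modulo 5. These quotas can be chosen so that every sum is correct modulo 5, the inequalities survive, and three classes have identical quotas. Fill the other two classes with consecutive blocks. Finally, slide unit defects through the three identical classes until all sums are exact. Appendix B gives the full proof. ∎

**Corollary 1.** *Let $k\ge2$ and $p_1\le\dots\le p_k$. Suppose that $p_1\ge34$ or $n\ge66k$. The following are equivalent:*

1. *There is a $p$-partition with equal sums.*
2. *The graph $K_{p_1,\dots,p_k}$ is distance magic.*
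3. *$k$ divides $T(n)$, and $B(P_t)\ge t\,T(n)/k$ for all $t\in[k]$.*

*Proof.* A vertex in part $i$ has neighbor sum $T(n)-\Sigma A_i$, so statements 1 and 2 are equivalent. Theorem 1 shows that 1 implies 3.

Assume 3. The case $t=1$ gives $p_1n\ge T(n)/k$, so $p_1\ge(n+1)/(2k)$. Hence $p_1\ge34$ under either hypothesis. Since $V=T(n)/k$, Theorem 2(b) gives a partition whose smallest sum equals its average sum. ∎

Some consequences deserve mention.

- The constant does not depend on $k$, so the number of parts may be linear in $n$.
- No margin is required. Any of the inequalities may hold with equality.
- Theorem 2(b) needs no divisibility assumption. Indivisibility costs only the floor in (2).
- Theorem 2(a) gives the exact support of the rank-sum vector in the Kruskal–Wallis test, for samples of size at least 34 without ties.

## 3 Decision and Construction in Practice

### 3.1 Decision

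Condition (1) has exponentially many inequalities, but only $k$ of them need checking.

> **Algorithm 1: DECIDE**
> **Input:** sizes $p$ and integer targets $s$.
> 1. Reorder the parts so that $s_1/p_1\le\dots\le s_k/p_k$.
> 2. In this order, compute $\sigma_j=s_1+\dots+s_j-T(P_j)$ for each $j$.
> 3. Accept if all $\sigma_j\ge0$ and $\sigma_k=0$. Otherwise reject.

**Proposition 1.** *If all $p_i\ge34$, DECIDE accepts exactly when a $p$-partition with sums $s$ exists. It uses $O(k\log k)$ arithmetic operations.*

*Proof.* This is shown in Appendix C. ∎

### 3.2 Construction

The proof of Theorem 2 gives the following procedure.

> **Algorithm 2: CONSTRUCT**
> **Input:** sizes $p_i\ge34$ and targets $s$ accepted by DECIDE, in its order.
> 1. For each $j<k$ with $\sigma_j\le23$, take the numbers $P_j-4,\dots,P_j+5$. Give part $j$ five of them whose sum exceeds that of the lowest five by $\sigma_j$. Give the others to part $j+1$.
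> 2. If a remaining interval serves only one part, give it to that part.
> 3. In every other remaining interval:
>    - compute the quotas modulo 5 from (7) and (8);
>    - fill two residue classes by Lemma 4;
>    - fill the other three by Lemma 5.

**Proposition 2.** *CONSTRUCT returns a $p$-partition with sums $s$ in time polynomial in $n$.*

*Proof.* This is shown in Appendix D. ∎

## 4 Examples

**Many different sizes.** Take the sizes $34,35,\dots,98$. Then $k=65$, $n=4290$ and $T(n)/k=141603$. Since $P_t=t(t+67)/2$, the slack condition reads
$$8581(t+67)-\tfrac12\,t(t+67)^2\ge566412.$$
The left side is concave for $t\ge0$. It equals $581196$ at $t=1$ and $566412$ at $t=65$. Hence $K_{34,35,\dots,98}$ is distance magic.

**Some lower bound on the sizes is necessary.** This example is due to Ebrahem et al. (2024). Take $n=39$, with nine parts of size 2 and four parts of sizes $3,3,5,10$. The common sum would be 60, and the slack condition holds. The pairs must be $\{21,39\},\dots,\{29,31\}$, which leaves $\{1,\dots,20\}\cup\{30\}$. One of the two triples avoids 30, so its sum is at most 57.

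## 5 Related Work

### 5.1 Equal-sum partitions

Miller et al. (2003) treated two parts, three parts, and parts of equal size. Kotlar (2016) treated four parts. Ebrahem et al. (2024) found infinitely many counterexamples to the conjecture of Anholcer et al. (2016).

The closest work we know is a preprint of Hoory and Kotlar. It gives counterexamples for every rational ratio $n/k\in(2,24/7)$ and shows that the slack condition characterizes the fractional relaxation. By randomized rounding, it also proves solvability when $k$ is fixed, the sizes grow linearly with $n$, and the slack condition holds in a strong form. Theorem 2 replaces all three restrictions by a constant lower bound on the sizes, and it allows unequal targets. The results in this subsection are reported from memory, and none of our proofs depends on them.

### 5.2 Averaging and exchange arguments

Theorem 1 is the known necessary condition, written in the form of the bound of Jia et al. (2020). That paper also proves tightness by sliding and induction. Its Gaussian construction is not used as a black box.

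Counting elements in residue classes is the abacus method for integer partitions (James & Kerber, 1981). Our exchange chains are modeled on those of Hall (1952). Pooling several rankings and separating them again by matchings follows Davies et al. (2011).

We use three identical classes because recognizing sums of two permutations is NP-complete (Yu et al., 2004), whereas sums of three uniform random variables are characterized by the convex order (Mao et al., 2019). Guo et al. (2026) also describe sums of arithmetic score vectors through majorization and congruences. We prove the discrete statement that we need, Lemma 5, in full. It is a tool here, and we claim no novelty for it.

## 6 Conclusion

The averaging bound of top-$k$ certification has an exact integer counterpart. For parts of size at least 34, the evident inequalities are the only obstruction to prescribing both sizes and sums. In particular, every counterexample to the conjecture of Anholcer, Cichacz and Peterin has a part of size at most 33 and satisfies $n<66k$. It remains open 1) whether 34 can be replaced by 3, 2) how large $n/k$ can be in a counterexample, and 3) how hard the equal-sum problem is when pairs are allowed.

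## A Proof of Theorem 1

The parts indexed by $S$ contain $p(S)$ distinct elements of $[n]$. Their total therefore lies between $T(p(S))$ and $B(p(S))$, which gives (1). For every $t$,
$$\min_i\Sigma A_i\le\frac1t\sum_{i\le t}\Sigma A_i\le\frac{B(P_t)}t.$$
The left side is an integer, so (2) follows. ∎

## B Proof of Theorem 2

An *instance* consists of an integer interval $(x_0,x_0+n]$, positive integer sizes $p_1,\dots,p_k$ with sum $n$, and real targets $s_1,\dots,s_k$. The sizes need not be sorted. The instance is *solvable* if the interval has a partition with these sizes and sums.

The *home block* of part $i$ is $H_i=(x_0+P_{i-1},x_0+P_i]$, and its *deviation* is $d_i=s_i-\Sigma H_i$. For $S\subseteq[k]$, define
$$\sigma(S)=s(S)-\big(T(x_0+p(S))-T(x_0)\big),\qquad \operatorname{inv}(S)=\sum_{i<j,\ i\notin S,\ j\in S}p_ip_j.$$
We call $\sigma(S)$ the *slack* of $S$. The sum of a subset of the interval exceeds the least possible sum for its size by the number of pairs in which a nonmember lies below a member. Applying this to $\bigcup_{i\in S}H_i$ gives
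$$\sigma(S)=\operatorname{inv}(S)+d(S).\tag{3}$$
Write $\sigma_j=\sigma([j])=d([j])$, with $\sigma_0=0$.

**Lemma 1.** *Suppose that $s_1/p_1\le\dots\le s_k/p_k$, all $\sigma_j\ge0$, and $\sigma_k=0$. Then $d(S)\ge-\operatorname{inv}(S)/2$ for every $S$. Equivalently, $\sigma(S)\ge\operatorname{inv}(S)/2$.*

*Proof.* We use induction on $k$. The targets $\bar s_i=p_i(x_0+(n+1)/2)$ have equal means, and their deviations are
$$\frac{p_i}{2}\Big(\sum_{j>i}p_j-\sum_{j<i}p_j\Big).$$
When these are summed over $S$, the pairs inside $S$ cancel. So the claim holds for $\bar s$. This covers $k=1$.

Let $s\ne\bar s$. The vector $s-\bar s$ has total zero, and $(s_i-\bar s_i)/p_i$ is nondecreasing. Its prefix sums are therefore nonpositive, and at least one is negative.

Slide the targets along $s^\lambda=s+\lambda(s-\bar s)$ for $\lambda\ge0$. The means stay sorted. There is a least $\lambda$ at which some $\sigma_j$ with $0<j<k$ vanishes. At this $\lambda$, the first $j$ parts and the other parts form two instances that satisfy the hypotheses and have the same home blocks as before.

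The deviation of $S$ is the sum of its deviations in the two instances, and $\operatorname{inv}(S)$ is at least the sum of its two values there. By induction, the claim holds for $s^\lambda$. It then holds for the convex combination $s=(s^\lambda+\lambda\bar s)/(1+\lambda)$. ∎

Let $u(S)$ be the number of $j\in S$ with $j\ge2$ and $j-1\notin S$. Thus $u(S)=0$ exactly when $S$ is a prefix. The next lemma is the main step.

**Lemma 2.** *An instance with integer targets, $k\ge2$ and $\sigma_k=0$ is solvable if:*

*(i) $p_1,p_k\ge29$, and $p_i\ge34$ for $1<i<k$;*

*(ii) $\sigma_j\ge24$ for $0<j<k$;*

*(iii) $\sigma(S)\ge102\,u(u+1)$ whenever $u=u(S)\ge1$.*

We prove Lemma 2 in Appendix B.1, after deducing the theorem from it.

*Proof of Theorem 2(a).* Take $x_0=0$ and reorder the parts by target mean, so that Lemma 1 applies. Call $j\in\{1,\dots,k-1\}$ *narrow* if $\sigma_j\le23$.

**Splitting at narrow indices.** For each narrow $j$, consider the ten numbers in $(P_j-5,P_j+5]$. These windows are disjoint. We can move from the lowest five to the highest five by repeatedly raising one chosen number by one, which increases the sum by 25 in total. So some five numbers exceed the lowest five in sum by exactly $\sigma_j$. Give them to part $j$, and give the other five to part $j+1$.

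Let $a<b$ be consecutive members of the set consisting of $0$, $k$ and the narrow indices. The parts $a+1,\dots,b$, with their remaining sizes and targets, form an instance on the unused portion of $(P_a,P_b]$. We mark its data with primes and keep the original part indices.

Its deviations are the old ones, except that $\sigma_a$ is added to $d_{a+1}$ and $\sigma_b$ is subtracted from $d_b$. Hence its total slack is zero, and its prefix ending at $j$ has slack $\sigma_j\ge24$ for $a<j<b$. If $b=a+1$, the whole interval solves it.

**Checking the hypotheses of Lemma 2.** Let $b\ge a+2$. Only the first and last parts have lost elements, at most five each. So (i) and (ii) hold.

Let $S\subseteq\{a+1,\dots,b\}$ have $u=u(S)\ge1$ in the new instance. Let $\mathcal I$ be the set of pairs $a<i<j\le b$ with $i\notin S$ and $j\in S$. Pairing each index counted by $u$ with its own predecessor and with the predecessors of the earlier such indices gives $|\mathcal I|\ge u(u+1)/2$.

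Lemma 1, applied to $S\cup[a]$ in the original instance, gives
$$\sigma_a+d(S)\ge-\tfrac12\sum_{\mathcal I}p_ip_j.$$
Also $d'(S)\ge d(S)-\sigma_b$. By (3),
$$\sigma'(S)\ge\sum_{\mathcal I}\Big(p_i'p_j'-\tfrac12p_ip_j\Big)-46.$$
Since $p_i'\ge\frac{29}{34}p_i$, every summand is at least $29^2-34^2/2=263$. Thus
$$\sigma'(S)\ge263\cdot\frac{u(u+1)}2-46\ge102\,u(u+1).$$
Lemma 2 solves each such instance. Together with the windows, these solutions form the required partition. ∎

*Proof of Theorem 2(b).* With the sizes in increasing order, the constant vector $s_i=V$ satisfies
$$s(S)\le B(P_{|S|})\le B(p(S))\quad\text{for all }S.$$
Raise coordinates by one for as long as all the inequalities $s(S)\le B(p(S))$ remain true. At the end, every index lies in a set for which equality holds.

Since $B$ is concave, $S\mapsto B(p(S))$ is submodular, so equality also holds for unions of such sets. Hence $s([k])=T(n)$. Taking complements shows that $s$ is admissible. Part (a) gives a partition with all sums at least $V$, and Theorem 1 gives equality in (2). ∎

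### B.1 Proof of Lemma 2

For nonnegative weights $c_{ij}$ on unordered pairs of distinct parts, let $c[S]$ be the total weight of the pairs inside $S$. Define
$$Z(c)=\{x\in\mathbb R^k:\ x(S)\ge c[S]\text{ for all }S,\text{ with equality for }S=[k]\}.$$
The following fact is standard.

**Lemma 3.** $Z(c+c')=Z(c)+Z(c')$.

*Proof.* We show that $Z(c)$ consists of the vectors obtained by sharing each weight $c_{ij}$ between $i$ and $j$ in nonnegative amounts. The lemma follows from this description.

Every such vector lies in $Z(c)$. Conversely, let $x\in Z(c)$. Give each pair the supply $c_{ij}$, and give each part the capacity $x_i\ge0$. A family of pairs with union $S$ has supply at most $c[S]\le x(S)$. By max-flow min-cut, all supply can be sent from the pairs to their members. The totals agree, so every capacity is filled. ∎

For a vector $f$ of positive integers, let $f\otimes f$ denote the weights $f_if_j$. An *$f$-word* assigns each of the levels $1,\dots,f([k])$ to a part, so that part $i$ gets $f_i$ levels. Its *score* is the integer vector whose $i$th entry is the sum of the levels of part $i$, minus $T(f_i)$. We will use the identity
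$$T(f(S))=\sum_{i\in S}T(f_i)+(f\otimes f)[S].\tag{4}$$

**Lemma 4.** *Suppose that $c_{ij}\ge f_if_j$ for all $i\neq j$, and $x\in Z(c+f\otimes f)$. Then some $f$-word has a score $v$ with $x-v\in Z(c)$.*

*Proof.* By Lemma 3, write $x=2y+z$ with $y\in Z(f\otimes f)$ and $z\in Z(c-f\otimes f)$. Consider the instance on $(0,f([k])]$ with sizes $f_i$ and targets $y_i+T(f_i)$. By (4), its slack at $S$ is $y(S)-(f\otimes f)[S]\ge0$.

Sort its parts by mean. Let $v$ be the score of the word that gives each part its home block. Then $v(S)-(f\otimes f)[S]=\operatorname{inv}(S)$, while Lemma 1 gives $y(S)-(f\otimes f)[S]\ge\operatorname{inv}(S)/2$. Hence $2y-v\in Z(f\otimes f)$, and $x-v\in Z(c)$ by Lemma 3. ∎

**Lemma 5.** *For a vector $q$ of positive integers, every integer point of $Z(3\,q\otimes q)$ is the sum of the scores of three $q$-words.*

We prove Lemma 5 in Appendix B.2.

*Proof of Lemma 2.* Translating the interval by an integer $t$ and adding $tp_i$ to each $s_i$ preserves slacks and solvability. The differences of elements of $\{1,2,3\}$ cover all residues modulo 5. So we may assume that $x_0$ and $x_0+n$ are each congruent to 1, 2 or 3 modulo 5.

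**Step I: choosing the quotas.** Write each integer as $5\ell+r$ with $r\in\{-2,\dots,2\}$, and call $r$ its *class*. For an integer triple $\zeta=(Q,\alpha,\beta)$, put
$$\kappa_{-1}=\kappa_0=\kappa_1=Q,\qquad\kappa_2=Q+\alpha,\qquad\kappa_{-2}=Q+\beta.$$
Define
$$E(\zeta)=2+\sum_r\kappa_r,\qquad W(\zeta)=3+\sum_r\big(5T(\kappa_r)+r\kappa_r\big).$$
When all $\kappa_r\ge0$, these are the size and the sum of $\{1,2\}\cup\{5\ell+r:1\le\ell\le\kappa_r\}$. Expanding gives, for all $\zeta$,
$$E=5Q+2+\alpha+\beta,\qquad W\equiv3+2(\alpha-\beta)\pmod5,\tag{5}$$
$$W=T(E)+\tau,\qquad\text{where }\tau(\zeta)=2\alpha^2+2\beta^2-\alpha\beta+2\alpha-2\beta.\tag{6}$$

For $0\le j\le k$, choose $\zeta_j=(Q_j,\alpha_j,\beta_j)$ with
$$|\alpha_j|,|\beta_j|\le2,\qquad E(\zeta_j)=x_0+P_j,\qquad\tau(\zeta_j)\equiv\sigma_j\pmod5.\tag{7}$$
By (5) and (6), these conditions prescribe $\alpha_j+\beta_j$ and $\alpha_j-\beta_j$ modulo 5. So they have exactly one solution.

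For $j\in\{0,k\}$, the pair $(\alpha_j,\beta_j)$ is $(-1,0)$, $(0,0)$ or $(0,1)$, according as $x_0+P_j$ is 1, 2 or 3 modulo 5. In each case $\tau(\zeta_j)=0$, and $\kappa_r(\zeta_j)$ is the largest $\ell$ with $5\ell+r\le x_0+P_j$. The elements of class $r$ in our interval are therefore the numbers $5\ell+r$ with $\kappa_r(\zeta_0)<\ell\le\kappa_r(\zeta_k)$.

Give part $i$ the quota
$$f^{(r)}_i=\kappa_r(\zeta_i)-\kappa_r(\zeta_{i-1})\tag{8}$$
in class $r$. The quotas of a part add up to its size. The quotas in a class add up to the number of elements of that class. The three middle classes have the same quotas $q_i=Q_i-Q_{i-1}$.

For $1<i<k$, we have $5q_i\ge34-8$, so $q_i\ge6$, and $|f_i^{(\pm2)}-q_i|\le4$. For $i\in\{1,k\}$, we have $5q_i\ge29-5$, so $q_i\ge5$, and $|f_i^{(\pm2)}-q_i|\le3$. In both cases,
$$0<f_i^{(\pm2)}\le\tfrac53\,q_i.\tag{9}$$

**Step II: the inequalities survive.** Let $m(S)$ be the least total that the parts in $S$ can receive under these quotas:
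$$m(S)=\sum_r\ \sum_{\ell=1}^{f^{(r)}(S)}\big(5(\kappa_r(\zeta_0)+\ell)+r\big).$$
Put $\zeta_S=\zeta_0+\sum_{i\in S}(\zeta_i-\zeta_{i-1})$. Then $m(S)=W(\zeta_S)-W(\zeta_0)$ and $E(\zeta_S)=x_0+p(S)$. By (6),
$$s(S)-m(S)=\sigma(S)-\tau(\zeta_S).\tag{10}$$

We claim that (10) is nonnegative. The sum defining $\zeta_S$ telescopes over each run of consecutive indices in $S$. So $\zeta_S$ is a signed sum of $2u+1$ of the triples $\zeta_j$, where $u=u(S)$. Its last two coordinates have absolute value at most $4u+2$, and hence
$$\tau(\zeta_S)\le5(4u+2)^2+4(4u+2)=80u^2+96u+28.$$

- If $u\ge1$, this is at most $102\,u(u+1)$, and (iii) proves the claim.
- If $S=[j]$ with $0<j<k$, then (10) is at least $24-28$ by (ii). It is a multiple of 5 by (7), so it is nonnegative.
- If $S=\emptyset$ or $S=[k]$, then (10) is zero.

**Step III: filling the classes.** Let $x_i=(s_i-m(\{i\}))/5$. By (5), (6) and (7),
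$$m(\{i\})\equiv W(\zeta_i)-W(\zeta_{i-1})\equiv s_i\pmod5,$$
so $x$ is an integer vector. Let $c=\sum_rf^{(r)}\otimes f^{(r)}$. By (4), $m(S)=\sum_{i\in S}m(\{i\})+5c[S]$. Step II therefore says that
$$x\in Z\big(3\,q\otimes q+f^{(2)}\otimes f^{(2)}+f^{(-2)}\otimes f^{(-2)}\big).$$

Since $(5/3)^2<3$, inequality (9) lets us apply Lemma 4 to $f^{(2)}$ and then to $f^{(-2)}$. What remains is an integer point of $Z(3\,q\otimes q)$, to which Lemma 5 applies. We obtain an $f^{(r)}$-word for each class $r$, and their scores add up to $x$.

Give the number $5(\kappa_r(\zeta_0)+\ell)+r$ to the owner of level $\ell$ in the word for class $r$. This partitions the interval. Part $i$ receives $p_i$ numbers with sum $m(\{i\})+5x_i=s_i$. ∎

### B.2 Proof of Lemma 5

Let $L=q([k])$. A *deal* gives part $i$ exactly $3q_i$ chips, each on a level in $[L]$, with three chips on every level. For $1\le h<L$, an *$h$-deal* is defined in the same way, except that level $h$ has four chips and level $h+1$ has two. The *load* of a part is the sum of the levels of its chips.

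Group the chips of each part into *hands* of three. In a deal, the chips are the edges of a 3-regular bipartite multigraph between hands and levels. By König's theorem, such a multigraph splits into three perfect matchings. Hence every deal splits into three $q$-words.

**Lemma 6.** *In an $h$-deal with $h\ge2$, there are distinct hands $y_1,\dots,y_m$, each with two distinct chips on levels $U(y_i)$ and $D(y_i)$, such that*
$$U(y_1)=h,\qquad U(y_{i+1})=D(y_i)-1\ \ (i<m),\qquad D(y_m)=h.$$

*Proof.* **Step I: a first marking.** Temporarily raise a chip from level $h$ to $h+1$, and split the resulting deal into three matchings. Mark the matching that contains this chip $D$, and mark the others $U$ and $N$. Then lower the chip again.

Every hand $y$ has one chip of each mark, on levels that we denote by $U(y)$, $N(y)$ and $D(y)$. Every level has one $U$ and one $N$. Level $h$ has two $D$'s, level $h+1$ has none, and every other level has one.

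Draw an arc $y\to y'$ when $D(y)\ne h$ and $U(y')=D(y)-1$. The following facts hold for any marking with the above numbers of $D$'s and with at most one $U$ on each level other than $h$:

- All in-degrees and out-degrees are at most one, so the digraph consists of disjoint paths and cycles.
- A hand starts a path exactly when its $U$-level is $h-1$, $h$ or $L$.
- A hand $y$ ends a path exactly when $D(y)\in\{1,h\}$ or level $D(y)-1$ has no $U$.

A path may be a single hand. We need a path that starts with $U=h$ and ends with $D=h$.

In the first marking there are three paths, and their final $D$-levels are $1,h,h$. If the path starting with $U=h$ ends with $D=h$, we are done. So assume that the paths starting with $U=h-1$ and $U=L$ both end with $D=h$.

**Step II: the hands to be marked again.** Let $\Lambda$ be the set of levels reachable from $h$ by steps of the form $N(y)\to U(y)$ or $N(y)\to D(y)$, including $h$ itself. Let $Y$ be the set of hands with $N(y)\in\Lambda$. Then $|Y|=|\Lambda|$, and all chips of $Y$ lie on $\Lambda$.

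The $U$-chips of $Y$ therefore cover each level of $\Lambda$ once. The $D$-levels of $Y$ form a submultiset of $\Lambda+\{h\}$ of size $|\Lambda|$. So they equal $\Lambda+\{h\}-\{z\}$ for some $z\in\Lambda$.

In particular, some hand of $Y$ has $D=h$. It ends a path $\pi$ that starts with $U\in\{h-1,L\}$. Let $r$ be the $U$-level of the first hand of $\pi$ that lies in $Y$. Then $r\in\Lambda$. Also $r\ne h$, because the hand with $U=h$ lies on another path.

**Step III: a second marking.** Take a shortest sequence of steps from $h$ to $r$. Its steps use distinct hands of $Y$. In each of these hands, move the mark $N$ to the chip at which the step ends. The $N$-levels of $Y$ become $\Lambda-\{h\}+\{r\}$.

View the other two chips of each hand of $Y$ as an edge between their levels, allowing loops. Add one extra edge between $r$ and $z$. In this multigraph on $\Lambda$, level $h$ has degree four and every other level has degree two. Orient it so that in-degrees equal out-degrees. By reversing all edges if necessary, direct the extra edge from $r$ to $z$.

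Discard the extra edge, mark the tails $U$, and mark the heads $D$. Every level has as many $D$'s as before. There are now two $U$'s on level $h$, none on level $r$, and one on every other level. The hands outside $Y$ keep their marks.

**Step IV: finding the path.** Two different paths now start with $U=h$. Suppose that one of them ends at a hand $y$ with $D(y)\notin\{1,h\}$. Then $D(y)=r+1$, so $r\notin\{h-1,L\}$.

The portion of $\pi$ before its first hand in $Y$ is therefore nonempty. Its marks are unchanged, and it ends at the unique hand with $D=r+1$, which is $y$. So the path through $y$ starts with $U\in\{h-1,L\}$, a contradiction.

Both paths thus end with $D\in\{1,h\}$. Level 1 has only one $D$, so one of them ends with $D=h$. ∎

The next lemma takes the place of the intermediate value theorem. The defect slides down one level at a time, so it cannot pass a given part without meeting it.

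**Lemma 7.** *Suppose that part $w$ has a chip on a level at most $h$ in an $h$-deal. Then there is a deal in which one chip of $w$ has been raised by one, its other chips are unchanged, and all other parts keep their loads.*

*Proof.* We use induction on $h$. If $w$ has a chip on level $h$, raise it. This covers $h=1$. Otherwise $w$ has a chip below level $h$, so $h\ge2$, and we take the hands from Lemma 6. Lowering the $D$-chip of $y_i$ and raising the $U$-chip of $y_{i+1}$ exchanges their levels.

*Case 1: some hand $y_i$ belongs to $w$.* Take the least such $i$. Raise the $U$-chips of $y_1,\dots,y_i$, and lower the $D$-chips of $y_1,\dots,y_{i-1}$. The net effect on the levels is to move one chip from $h$ to $h+1$. This gives the required deal.

*Case 2: none of these hands belongs to $w$.* Raise all their $U$-chips and lower all their $D$-chips. All loads are preserved, and $w$ is untouched. The net effect is to replace two chips on level $h$ by chips on levels $h-1$ and $h+1$. The result is an $(h-1)$-deal, to which the induction hypothesis applies. ∎

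*Proof of Lemma 5.* Let $x$ be an integer point of $Z(3\,q\otimes q)$, and put $g_i=x_i+3T(q_i)$. By (4), $g(S)\ge3T(q(S))$ for all $S$, with equality for $S=[k]$. It suffices to find a deal with loads $g$.

Take any deal, and suppose that its loads differ from $g$. Some part $a$ has load greater than $g_a\ge3q_a$, so it has a chip above level 1. Lower that chip by one. This gives an $h$-deal for some $h$, whose load vector $t$ is one unit closer to $g$ in the $\ell_1$ norm.

Let $R$ be the set of parts with a chip on a level at most $h$. Suppose that some $w\in R$ also has a chip on a level at least $h+2$. Apply Lemma 7 to $w$, and then lower the highest chip of $w$. This gives an $h'$-deal with the same loads $t$ and with $h'>h$. After fewer than $L$ repetitions, we may therefore assume that all chips of $R$ lie on levels at most $h+1$.

These levels hold $3h+3$ chips. The parts in $R$ own at least $3h+1$ of them, and the number they own is a multiple of three. So they own all of them, and $q(R)=h+1$. Thus
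$$t(R)=3T(h+1)-1<g(R).$$
Hence some $w\in R$ has $t_w<g_w$. Applying Lemma 7 to this part gives a deal whose loads are two units closer to $g$ than those of the initial deal. Repeating this argument produces a deal with loads $g$. ∎

## C Proof of Proposition 1

If a partition exists, then $s$ is admissible by Theorem 1, and DECIDE accepts. If DECIDE accepts, Lemma 1 gives $\sigma(S)\ge0$ for every $S$. So $s$ is admissible, and Theorem 2(a) gives a partition. The cost is one sort and $k$ prefix sums. ∎

## D Proof of Proposition 2

Correctness was proved in Appendix B. The windows and the quotas are given explicitly. Each use of Lemma 4 needs one maximum flow computation and one sort. In Lemma 5, the initial loads are at distance $O(n^2)$ from $g$, and each improvement uses Lemma 7 at most $n$ times. Each use of Lemma 7 calls Lemma 6 at most $n$ times. Lemma 6 needs only bipartite matchings, a graph search and an Eulerian orientation. The total time is therefore polynomial in $n$. ∎
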